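# A SCHWARZ LEMMA FOR $C^2$ MAPPINGS OF THE EXPONENTIAL STATISTICAL MANIFOLD

Claude

*Autonomous unpublished manuscript*

Let $\mathscr M_\mu$ be the Pistone–Sempi manifold of positive probability densities. A neighborhood of each density $f$ is parameterized by the unit ball of an Orlicz space $L_f$. We prove that no $C^2$ mapping into $\mathscr M_\mu$ with the same value and derivative at $0$ can be defined on a larger ball. The only exception occurs when $f\cdot\mu$ is purely atomic with a finite Rényi entropy of some order in $]0,1[$, and then such a mapping exists on all of $L_f$. Outside this exception, the maximal exponential model at $f$ is homeomorphic to $L_f$, but it is not $C^2$-diffeomorphic to any Banach space and has no geodesically complete $C^2$ connection. Its real $C^2$ self-mappings then obey a Schwarz lemma, which distinguishes a continuum of homeomorphic open submodels. For nonatomic $\mu$ we also determine the largest domain of a parameterization among the sets satisfying a natural order condition.

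*AMS 2020 subject classifications.* 62B11, 58B10, 46E30.

*Key words and phrases.* Nonparametric statistical manifolds, Orlicz spaces, geodesic completeness, Schwarz lemma.

## 0. Introduction

On a finite sample space, the centered log-likelihood identifies the positive probability densities with a whole vector space. Natural parameters are unconstrained, and exponential geodesics exist for all time. In the infinite-dimensional manifold of Pistone and Sempi (1995) these properties are lost. The chart at a density $f$ has as its range the unit ball of a Banach space $L_f$. It extends to the connected component $\mathscr E(f)$, but its range is still a proper convex subset of $L_f$.

One might expect a change of coordinates to remove this boundary. An open convex subset of $\mathbb R^d$ is diffeomorphic to $\mathbb R^d$, and a contractible separable metrizable Hilbert manifold of infinite dimension is diffeomorphic to Hilbert space [Burghelea and Kuiper (1969), Eells and Elworthy (1970)]. We show that for the exponential manifold this expectation is wrong as soon as the mappings are of class $C^2$.

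Suppose that the law with density $f$ is not a discrete law whose masses satisfy $\sum p_j^\gamma<\infty$ for some $\gamma\in\,]0,1[$. This covers, for instance, every continuous distribution. We prove the following.

1. The radius $1$ in the construction of Pistone and Sempi is the largest possible among all $C^2$ parameterizations with the same score at $f$.
2. No chart around $f$ that is $C^2$-compatible with their atlas maps onto a Banach space, and no $C^2$ connection on $\mathscr E(f)$ is geodesically complete.
3. If a $C^2$ mapping of $\mathscr E(f)$ into itself has derivative $\lambda\cdot\mathrm{id}$ at a fixed point, then $0\le\lambda\le1$.

The first statement fails for each of the excluded laws. No analyticity, invariance or global bound on derivatives is assumed.

The closest earlier results describe $\mathscr E(f)$ in its exponential coordinates: see Cena and Pistone (2007), Pistone (2013) and Santacroce, Siri and Trivellato (2016). Unconstrained parameters are available in the manifolds of Grasselli (2010) and Newton (2016), which have different model spaces. Our results show that some change of the differentiable structure is necessary for that purpose. We know of no earlier result on the diffeomorphism type of $\mathscr E(f)$.

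The classical obstruction in this area is the absence of smooth bump functions [Bonic and Frampton (1966), Deville, Godefroy and Zizler (1993)]. It does not account for our results. At a Poisson law, $L_f$ is isomorphic to $\ell^\infty$ and has no differentiable bump function, yet $\mathscr E(f)$ is diffeomorphic to $L_f$ (Example 4.4). From that literature we take the idea of advancing by small steps along which a smooth quantity hardly changes; compare also Hájek (1998). Other borrowed tools are credited where they are used.

## 1. The statistical model and its parameterizations

### 1.1. The statistical model and contents of the paper

Let $(\Omega,\mathscr B,\mu)$ be a probability space and $\mathscr M_\mu$ the manifold of its a.s. positive densities. Fix $f\in\mathscr M_\mu$, put $P=f\cdot\mu$, and let $E_f$ denote expectation under $P$. We write $X$ for the Orlicz space $L^{(\cosh-1)}(P)$, with norm

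$$\|u\|=\inf\{a>0:E_f\cosh(u/a)\le2\}.$$

Its subspace $L_f$ of centered variables is identified with the tangent space at $f$. For $u\in X$ define

$$\delta(u)=\inf\{a>0:E_f\exp(u/a)<\infty\}.$$

This is the gauge of the proper domain of the moment generating functional. It is sublinear and monotone, it is unchanged by adding constants, and $0\le\delta(u)\le\|u\|$. The interior of that domain in $L_f$ is

$$\mathscr S_f=\{u\in L_f:\delta(u)<1\}.$$

We use two known facts. The connected component of $f$ in $\mathscr M_\mu$ is the maximal exponential model

$$\mathscr E(f)=\{e^uf/E_f(e^u):u\in\mathscr S_f\}$$

[Pistone and Sempi (1995), Theorem 4.1]. Moreover, the mapping $s_f(g)=\ln(g/f)-E_f\ln(g/f)$ is a $C^\infty$-diffeomorphism of $\mathscr E(f)$ onto $\mathscr S_f$ [Cena and Pistone (2007); Pistone (2013), Section 2.1].

Section 2 studies linear operators on certain families of rare events. Section 3 passes to nonlinear mappings and proves the optimality of $s_f^{-1}$. Section 4 draws the geometric consequences.

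### 1.2. Normalized parameterizations

We need slightly less than two derivatives. A mapping is *of class $C^{1,+}$* if it is Fréchet-differentiable and every point has a neighborhood on which the derivative is uniformly continuous. This class contains $C^2$ and is closed under composition.

**DEFINITION 1.1.** A *normalized parameterization at $f$* is a $C^{1,+}$ mapping $F:V\to\mathscr M_\mu$, defined on an open neighborhood $V$ of $0$ in $L_f$, such that $F(0)=f$ and $F'(0)$ is the identity of $L_f$. Injectivity is not required.

In other words, each model $t\mapsto F(tu)$ has score $u$ at $f$. The basic example is $s_f^{-1}$.

**DEFINITION 1.2.** The density $f$ is *sparse* if $P$ is purely atomic and its masses satisfy $\sum_jp_j^\gamma<\infty$ for some $\gamma\in\,]0,1[$.

**REMARK 1.3.** The mapping $u\mapsto u/(1+\delta(u))$ is a locally bi-Lipschitz homeomorphism of $L_f$ onto $\mathscr S_f$, and its derivative at $0$ is the identity. The obstructions below are therefore not topological, and they disappear for locally Lipschitz mappings.

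## 2. Rare events and operators on Orlicz spaces

A perturbation of large height $h$ on an event of probability $e^{-h}$ has norm about $1$. The same height on a much smaller event has norm close to $0$. We use both scales at once.

**DEFINITION 2.1.** An *array* is a family $(C_i)_{i\in I}$ of disjoint events of positive probability, called *cells*, with a partition of $I$ into nonempty finite sets $I_1,I_2,\dots$. Writing $A_n=\bigcup_{i\in I_n}C_i$ and $h_n=-\ln P(A_n)$, we require

$$h_n\ge n,\qquad \lim_{n\to\infty}\ \max_{i\in I_n}\frac{h_n}{-\ln P(C_i)}=0.\tag{1}$$

The *profile* of the array is $w=\sum_nh_n1_{A_n}$.

For $a>1$ we have

$$E_f[\cosh(w/a)-1]\le\sum_ne^{-(1-1/a)h_n}<\infty,\tag{2}$$

so $w\in X$.

**PROPOSITION 2.2.**

(a) *If $f$ is not sparse and $z\in X$, there is an array such that $z$ is essentially bounded on each $A_n$ and $\operatorname{ess\,sup}_{A_n}|z|=o(h_n)$.*

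(b) *If $\mu$ is nonatomic, $0\le v\in X$ and $0<r<\delta(v)$, there is an array with $rw\le v$.*

PROOF. (a) Suppose first that $P$ has a nonatomic part. Inside that part choose an event of positive probability on which $z$ is bounded. It contains disjoint events $A_n$ with $0<P(A_n)\le e^{-n}$. Cut $A_n$ into $\lceil e^{nh_n}\rceil$ cells of equal probability.

Now let $P$ be purely atomic. Let $M(k)$ be the total mass of the finitely many atoms with masses in $]e^{-k-1},e^{-k}]$. If $M(k)\le e^{-ck}$ held for some $c\in\,]0,1[$ and all large $k$, then

$$\sum_jp_j^{1-c/2}\le\sum_kM(k)e^{c(k+1)/2}<\infty,$$

and $f$ would be sparse. Hence there are $k_1<k_2<\cdots$ such that $m_n=\ln(8/M(k_n))$ is finite and $m_n=o(k_n)$.

Fix $a>\|z\|$. Since $E_fe^{|z|/a}\le4$, we have $P(|z|>am_n)\le M(k_n)/2$. So the atoms of level $k_n$ on which $|z|\le am_n$ have total mass at least $4e^{-m_n}$. Put $l_n=(k_nm_n)^{1/2}$. For large $n$, adding these atoms one at a time gives a family of total mass between $e^{-l_n}$ and $2e^{-l_n}$. Take its members as the cells of $A_n$. Then $h_n\sim l_n$, so $m_n=o(h_n)$ and $h_n=o(k_n)$. Passing to a subsequence gives $h_n\ge n$.

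(b) There are arbitrarily large $h$ with $P(v>rh)>e^{-h}$, since otherwise $\delta(v)\le r$. We can therefore choose inductively $h_n\ge n$, finite numbers $K_n$ and events $A_n\subset\{rh_n<v\le K_n\}$ such that $P(A_n)=e^{-h_n}$ and $rh_{n+1}>K_n$. These events are disjoint. Cut them as in (a). □

Fix an array for the rest of this section. For $i\in I_n$, $z\in X$ and $x\in\ell^\infty(I)$, put

$$e_i=h_n1_{C_i},\qquad \rho_i(z)=\frac{E_f(z\mid C_i)}{h_n},\qquad Jx=\sum_ix_ie_i,$$

where the sum is pointwise. The operator $J:\ell^\infty(I)\to X$ has norm at most $\|w\|$, and $\rho_i(Jx)=x_i$. We write $\mathbf 1_i$ for the unit vectors of $\ell^\infty(I)$, so that $J\mathbf 1_i=e_i$. Limits in $i$ are taken along the complements of finite sets.

Jensen's inequality and the bound $\|e_i\|\le h_n/(-\ln P(C_i))$ give, respectively,

$$|\rho_i(z)|\,\|e_i\|\le\|z\|,\qquad \|e_i\|\to0.\tag{3}$$

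In particular $|\rho_i(Te_i)|\le\|T\|$ for every bounded operator $T$ on $X$.

**DEFINITION 2.3.** For $B\subset I$ let $\pi_n(B)=\sum_{i\in B\cap I_n}P(C_i)/P(A_n)$. We call $B$ *thin* if $\pi_n(B)\le e^{-ch_n}$ for some $c>0$ and all large $n$, and *thick* otherwise. For a real family $(t_i)_{i\in I}$ put

$$\Lambda(t_i)=\inf\{c\in\mathbb R:\{i:t_i>c\}\text{ is thin}\}.$$

The thin sets form an ideal that contains the finite sets but not $I$. Thus $\Lambda$ is an upper limit: it is monotone, it is subadditive where finite, and it is unchanged by adding a family that tends to $0$. If $c<\Lambda(t_i)$, then $\{i:t_i>c\}$ is thick. If $t_i\ge c$ on a thick set, then $\Lambda(t_i)\ge c$.

**PROPOSITION 2.4.** *Let $z\in X$.*

(a) $-\|z\|\le\Lambda(\rho_i(z))\le\delta(z)\le\|z\|$.

(b) *If $\pi_n(B)\ge e^{-h_n}$ and $\nu_n=\pi_n(\,\cdot\mid B)$, then $\sum_i\nu_n(i)\rho_i(z)^2\le28\|z\|^2$.*

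PROOF. Jensen's inequality on each cell, followed by Markov's inequality, gives

$$\pi_n\{i:\rho_i(z)>c\}\le e^{h_n(1-c/a)}E_fe^{z/a},\qquad a>0.$$

Taking $\delta(z)<a<c$ proves the upper bound in (a). The lower bound follows by applying it to $-z$.

For (b) assume $\|z\|\le1$, so that $E_f(e^z+e^{-z})\le4$. For $c\ge2$ we get $\nu_n\{|\rho_i(z)|>c\}\le4e^{h_n(2-c)}\le4e^{2-c}$. The second moment is therefore at most $4+\int_2^\infty8ce^{2-c}\,dc=28$. □

We next show that, on a suitable thick set of cells, an operator acts almost as its diagonal. We use two standard results.

*The little Grothendieck theorem* [Pisier (2012), Section 5]. If $R$ is a bounded operator from $\ell^\infty(I)$ to a real Hilbert space, there is a finitely additive measure $m\ge0$ on the subsets of $I$ with $m(I)\le\frac\pi2\|R\|^2$ and $\|Ry\|^2\le\int y^2\,dm$ for all $y$.

*Rosenthal's lemma* [Rosenthal (1970); Diestel and Uhl (1977), Lemma I.4.1]. Let $N$ be an infinite set of integers, let $(m_n)_{n\in N}$ be uniformly bounded, nonnegative, finitely additive measures on the subsets of $I$, and let $(I_n)_{n\in N}$ be disjoint. For every $\eta>0$ there is an infinite $N'\subset N$ such that $m_n\big(\bigcup_{k\in N',\,k\ne n}I_k\big)\le\eta$ for all $n\in N'$.

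The selection within each $I_n$ is random, as in Bourgain and Tzafriri (1987).

**PROPOSITION 2.5.** *Let $T_1,T_2:\ell^\infty(I)\to X$ be bounded linear operators, let $B$ be thick and let $\varepsilon>0$. There are $y\in\{0,1\}^I$ and a thick set $B'\subset B$ such that*

$$|\rho_i(T_ky)-\rho_i(T_k\mathbf 1_i)|\le\varepsilon,\qquad i\in B',\ k=1,2.$$

PROOF. Since $B$ is thick, there is an infinite set $N$ along which $h_n^{-1}\ln\pi_n(B)\to0$ and $\pi_n(B)\ge e^{-h_n}$. For $n\in N$ let $\nu_n=\pi_n(\,\cdot\mid B)$, and define

$$R_n:\ell^\infty(I)\to L^2(\nu_n;\mathbb R^2),\qquad (R_ny)_i=\big(\rho_i(T_1y),\rho_i(T_2y)\big).$$

These operators are uniformly bounded by Proposition 2.4(b). So there are $K<\infty$ and finitely additive measures $m_n\ge 0$ with

$$m_n(I)\le K,\qquad \|R_ny\|^2\le\int y^2\,dm_n.\tag{4}$$

We first work within one block. For $i,j\in I_n$ let $a_{ij}=(R_n\mathbf 1_j)_i$. By (4),

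$$\sum_i\nu_n(i)\sum_j|a_{ij}|^2\le K,\qquad \sum_i\nu_n(i)\Big|\sum_ja_{ij}\Big|^2\le K.$$

It follows that $\sum_i\nu_n(i)\big|\sum_{j\ne i}a_{ij}\big|^2\le4K$.

Fix $\theta\in\,]0,1[$ with $40K\theta\le\varepsilon^2$. Let $\xi_j$, $j\in I_n$, be independent Bernoulli variables with mean $\theta$, and put $Z_i=\sum_{j\ne i}\xi_ja_{ij}$. Then

$$\sum_i\nu_n(i)\,\mathbb E|Z_i|^2\le4K\theta^2+K\theta\le5K\theta.$$

Since $Z_i$ is independent of $\xi_i$, Chebyshev's inequality gives

$$\mathbb E\,\nu_n\{i:\xi_i=1,\ |Z_i|\le\varepsilon/2\}\ge\theta(1-20K\theta/\varepsilon^2)\ge\theta/2.$$

Hence some $y^{(n)}\in\{0,1\}^I$, supported in $I_n$, satisfies $|(R_ny^{(n)})_i-a_{ii}|\le\varepsilon/2$ on a set of $\nu_n$-measure at least $\theta/2$.

We now separate the blocks. Apply Rosenthal's lemma with $\eta=\theta\varepsilon^2/16$, and let $y$ be the coordinatewise sum of the $y^{(n)}$, $n\in N'$. For $n\in N'$, (4) gives $\|R_n(y-y^{(n)})\|^2\le\eta$. Thus $|(R_n(y-y^{(n)}))_i|\le\varepsilon/2$ outside a set of $\nu_n$-measure at most $\theta/4$.

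Let $B'$ consist of all $i\in B$ for which the two asserted inequalities hold. We have shown that $\pi_n(B')\ge\theta\pi_n(B)/4$ for $n\in N'$, so $B'$ is thick. □

## 3. The optimality of the exponential parameterization

### 3.1. A lower bound for smooth mappings

We shall pass from small steps to a step of prescribed length by an ordering argument of Bishop–Phelps type [compare Brézis and Browder (1976)].

**PROPOSITION 3.1.** *Let $x^0\in\ell^\infty(I)$, let $r,c>0$, and let $\varphi$ be a norm-continuous real function on $x^0+[0,r]^I$. Put*

$$Z=\{(x,s):0\le s\le r,\ x\in x^0+[0,s]^I,\ \varphi(x)\ge\varphi(x^0)+cs\}.$$

*Suppose that, for each $(x,s)\in Z$ with $s<r$, there are $t\in\,]0,r-s]$ and $x'\in x+[0,t]^I$ with $\varphi(x')\ge\varphi(x)+ct$. Then $Z$ contains a pair with $s=r$.*

PROOF. The set $Z$ is closed and contains $(x^0,0)$. Order it by $(x,s)\preceq(x',s')$ if $s\le s'$ and $x'-x\in[0,s'-s]^I$. Comparable pairs satisfy $\|x'-x\|_\infty\le|s'-s|$. Every chain is therefore a Cauchy net, and its limit is an upper bound in $Z$. By Zorn's lemma there is a maximal element, and the hypothesis forces $s=r$ for it. □

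The next proposition is the source of all our results. It says that a smooth mapping which initially has slope $1$ on every cell cannot level off on all thick sets.

**PROPOSITION 3.2.** *Let an array and $r>0$ be given, and put $Q=[0,r]^I$. Let $W\subset X$ be an open set containing $JQ$, and let $G:W\to X$ be of class $C^{1,+}$, with $G(0)=0$ and $\rho_i(G'(0)e_i)\to1$. Then*

$$\sup_{x\in Q}\Lambda\big(\rho_i(G(Jx))\big)\ge r.$$

PROOF. For $x\in J^{-1}(W)$ define the height and the slope on cell $i$ by

$$b_i(x)=\rho_i(G(Jx)),\qquad d_i(x)=\rho_i(G'(Jx)e_i).$$

By (3), $d=(d_i)$ is continuous with values in $\ell^\infty(I)$. Suppose the conclusion is false. Then, for some $\varepsilon\in\,]0,1/10[$,

$$\Lambda(b_i(x))<(1-10\varepsilon)r,\qquad x\in Q.\tag{5}$$

Put $M=(r+2)/\varepsilon$ and

$$\varphi(x)=\Lambda\big(b_i(x)-M|d_i(x)-1|\big).$$

Then $\varphi(0)=0$. By Proposition 2.4(a), $\varphi$ is finite and

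$$|\varphi(x)-\varphi(x')|\le\|G(Jx)-G(Jx')\|+M\|d(x)-d(x')\|_\infty,$$

so $\varphi$ is continuous. We shall show that it reaches the value $(1-10\varepsilon)r$ on $Q$.

*Step 1: a differentiable approximation of the slope.* Fix $x^0\in Q$. Choose $\eta>0$ such that the ball of radius $2\eta$ about $Jx^0$ lies in $W$, and such that $G'$ is uniformly continuous and bounded by a constant $L$ on this ball. Let $U=\{x:\|Jx-Jx^0\|<\eta\}$ and $\hat e_i=e_i/\|e_i\|$. For $0<\sigma<\eta$ and $x\in U$ put

$$d_i^\sigma(x)=\frac{\|e_i\|}{\sigma}\,\rho_i\big(G(Jx+\sigma\hat e_i)-G(Jx)\big)=\int_0^1\rho_i\big(G'(Jx+s\sigma\hat e_i)e_i\big)\,ds.$$

The second expression and (3) show that $\sup_U\|d^\sigma-d\|_\infty\to0$ as $\sigma\to0$.

The functionals $\|e_i\|\rho_i$ have norm at most $1$, and $G'$ is uniformly continuous on the ball. So the first expression shows that $d^\sigma:U\to\ell^\infty(I)$ is Fréchet-differentiable, with derivative

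$$(S_xy)_i=\frac{\|e_i\|}{\sigma}\,\rho_i\big([G'(Jx+\sigma\hat e_i)-G'(Jx)]Jy\big).$$

In particular, for fixed $\sigma$,

$$|(S_x\mathbf 1_i)_i|\le2L\|e_i\|/\sigma\to0.\tag{6}$$

This is where the smallness of the cells enters. Define $\varphi^\sigma$ on $U$ in the same way as $\varphi$, with $d^\sigma$ in place of $d$. It is also continuous.

*Step 2: a small increase.* Assume $\sup_U\|d^\sigma-d\|_\infty\le\varepsilon$. Let $x\in U\cap Q$ satisfy $\varphi^\sigma(x)\ge-1$. We claim that for every sufficiently small $t>0$ there is $y\in\{0,1\}^I$ with

$$\varphi^\sigma(x+ty)\ge\varphi^\sigma(x)+(1-8\varepsilon)t.\tag{7}$$

Put $T_1=G'(Jx)J$ and $T_2=MJS_x$. Take $t\le1$ so small that, for all $y$ with $\|y\|_\infty\le1$, we have $x+ty\in U$ and

$$\begin{aligned}\|G(Jx+tJy)-G(Jx)-tT_1y\|&<\varepsilon t,\\ M\|d^\sigma(x+ty)-d^\sigma(x)-tS_xy\|_\infty&\le\varepsilon t.\end{aligned}\tag{8}$$

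Let $B$ be the set of indices $i$ for which

$$b_i(x)-M|d_i^\sigma(x)-1|>\varphi^\sigma(x)-\varepsilon t,\qquad b_i(x)\le r,\qquad M|(S_x\mathbf 1_i)_i|\le\varepsilon.\tag{9}$$

The first condition defines a thick set. By (5) and (6), the other two remove only thin sets. So $B$ is thick. On $B$ we have $M|d_i^\sigma(x)-1|\le r+2$, and therefore $\rho_i(T_1\mathbf 1_i)=d_i(x)\ge1-2\varepsilon$.

Proposition 2.5 now gives $y\in\{0,1\}^I$ and a thick set $B'\subset B$ on which

$$\rho_i(T_1y)\ge1-3\varepsilon,\qquad M|(S_xy)_i|\le2\varepsilon.$$

Apply Proposition 2.4(a) to the negative of the first remainder in (8). After removing a thin set from $B'$, we obtain

$$b_i(x+ty)\ge b_i(x)+(1-4\varepsilon)t,\qquad M|d_i^\sigma(x+ty)-d_i^\sigma(x)|\le3\varepsilon t.$$

These inequalities and the first one in (9) hold together on a thick set. This proves (7).

*Step 3: iteration.* Suppose that $x^0\in[0,s]^I$, with $s<r$ and $\varphi(x^0)\ge0$. Take $U$ as in Step 1. Choose $0<\tau\le\min(1,r-s)$ with $x^0+[0,\tau]^I\subset U$, and then choose $\sigma$ with

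$$M\sup_U\|d^\sigma-d\|_\infty\le\varepsilon\tau.$$

Then $|\varphi^\sigma-\varphi|\le\varepsilon\tau$ on $U$, and $\varphi^\sigma(x^0)\ge-1$. By Step 2, Proposition 3.1 applies to $\varphi^\sigma$ on $x^0+[0,\tau]^I$, with $c=1-8\varepsilon$. It gives a point $x$ in this cube with

$$\varphi(x)\ge\varphi(x^0)+(1-10\varepsilon)\tau.$$

This verifies the hypothesis of Proposition 3.1 for $\varphi$ on $Q$, with $c=1-10\varepsilon$. Hence some $x\in Q$ satisfies $\Lambda(b_i(x))\ge\varphi(x)\ge(1-10\varepsilon)r$, contrary to (5). □

### 3.2. Main result

For $0\le v\in X$ write

$$\langle v\rangle=\{z-E_fz:0\le z\le v\}\subset L_f.$$

**PROPOSITION 3.3.** *Let $F:V\to\mathscr M_\mu$ be a normalized parameterization at $f$, let $w$ be the profile of an array, and let $r>0$. If $\langle rw\rangle\subset V$, then $r\le1$.*

PROOF. The set $\langle rw\rangle$ is convex and contains $0$. Replacing $V$ by its component containing $0$, we may assume $F(V)\subset\mathscr E(f)$. The mapping

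$$G(z)=s_f\big(F(z-E_fz)\big)$$

is defined on an open subset of $X$ containing $J([0,r]^I)$. It satisfies $G(0)=0$ and $\rho_i(G'(0)e_i)=1-P(C_i)\to1$. Its values lie in $\mathscr S_f$, so $\Lambda(\rho_i(G(z)))\le\delta(G(z))<1$. Proposition 3.2 gives $r\le1$. □

**THEOREM 3.4.** *For every probability space and every $f\in\mathscr M_\mu$, the following are equivalent:*

(a) *$f$ is sparse.*

(b) *Some $C^\infty$ mapping $L_f\to\mathscr M_\mu$ agrees with $s_f^{-1}$ near $0$.*

(c) *There are a Banach space $Y$ and a $C^{1,+}$ mapping $H:Y\to\mathscr M_\mu$ such that $H(0)=f$ and $H'(0)$ has a bounded linear right inverse.*

(d) *There is a normalized parameterization at $f$ on the ball $\{u\in L_f:\|u\|<R\}$ for some $R>1$.*

PROOF. Clearly (b) implies (c). Composing $H$ with the right inverse shows that (c) implies (d).

Assume (d), and suppose that $f$ is not sparse. Proposition 2.2(a) provides an array. Choose $r,a>1$ with $ra<R$. By (2), after discarding finitely many blocks we have $\|w\|\le a$, and $E_fw$ is as small as we wish. We can thus arrange that

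$$\|z-E_fz\|\le r(a+\|1\|E_fw)<R\qquad\text{whenever }0\le z\le rw.$$

This contradicts Proposition 3.3. Hence (d) implies (a).

Finally assume (a). Let $u_j$ be the value of $u$ on the $j$th atom, and put $k_j=\ln(e/p_j)$. Sparseness implies $k\in X$, and every $u\in X$ satisfies

$$|u_j|\le\|u\|\ln(4/p_j)\le2k_j\|u\|.$$

So $u\mapsto(u_j/k_j)$ is an isomorphism of $X$ onto the space of bounded families indexed by the atoms. We use the coordinatewise truncation of Belitskii and Rayskin (2017). Choose a compactly supported $\chi\in C^\infty(\mathbb R)$ with $\chi(t)=t$ near $0$ and $\|k\|\sup|\chi|<1$. The mapping $\Gamma(u)_j=k_j\chi(u_j/k_j)$ is $C^\infty$, equals the identity near $0$, and satisfies $\delta(\Gamma(u))<1$. Then $u\mapsto s_f^{-1}(\Gamma(u)-E_f\Gamma(u))$ is the mapping required in (b). □

On a nonatomic space we obtain the shape of the optimal domain as well as its radius. Call $V\subset L_f$ *hereditary* if $\langle u^+\rangle\subset V$ for every $u\in V$, where $u^+=\max(u,0)$. Since $\delta(u^+)=\delta(u)$, the set $\mathscr S_f$ is hereditary.

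**THEOREM 3.5.** *Let $\mu$ be nonatomic, and let $F:V\to\mathscr M_\mu$ be a normalized parameterization at $f$. If $0\le v\in X$ and $\langle v\rangle\subset V$, then $E_fe^{tv}<\infty$ for all $t<1$. Consequently $\mathscr S_f$ is the largest hereditary open set on which a normalized parameterization at $f$ exists.*

PROOF. If $\delta(v)>1$, choose $1<r<\delta(v)$. Proposition 2.2(b) gives an array with $\langle rw\rangle\subset\langle v\rangle\subset V$, which contradicts Proposition 3.3. So $\delta(v)\le1$, and this is the first assertion.

Let $V$ be hereditary and $u\in V$. Since $V$ is open, $cu\in V$ for some $c>1$. Then $c\delta(u)=\delta(cu^+)\le1$, so $u\in\mathscr S_f$. □

**REMARK 3.6.** Some condition on $V$ is needed, because any single line can be accommodated. Given $v\ne0$ in $L_f$, choose a continuous linear functional $\ell$ with $\ell(v)=1$, and put

$$G(u)=u+\big[\varepsilon\arctan(\ell(u)/\varepsilon)-\ell(u)\big]v.$$

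For small $\varepsilon>0$, the mapping $s_f^{-1}\circ G$ is a normalized parameterization on $G^{-1}(\mathscr S_f)$, and this set contains $\mathbb Rv$. This is why the directions in Proposition 3.2 have to be chosen after the mapping is given.

## 4. Application to the geometry of maximal exponential models

### 4.1. Charts and connections

The geodesics of a connection are described by its spray. For a spray of class $C^2$, the exponential map at $f$ is $C^2$ on its open domain, and its derivative at $0$ is the identity [Lang (1972), Chapter IV]. The *exponential connection* is the flat connection of the affine atlas.

**COROLLARY 4.1.** *Suppose that $f$ is not sparse, and let $\mathscr O\subset\mathscr M_\mu$ be any open set containing $f$.*

(a) *$\mathscr O$ is not $C^{1,+}$-diffeomorphic to a Banach space. Neither is its product with a nonempty smooth Banach manifold.*

(b) *Given a $C^2$ spray on $\mathscr O$, let $T(v)$ be the forward lifetime of the geodesic leaving $f$ with velocity $v$. Then*

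$$\inf_{\|v\|=1}T(v)\le1.$$

*Equality holds for the exponential connection on $\mathscr E(f)$.*

PROOF. (a) Such a diffeomorphism, composed with a translation and with the projection onto $\mathscr O$, would satisfy Theorem 3.4(c).

(b) If the infimum exceeded $1$, the exponential map would satisfy Theorem 3.4(d). For the exponential connection the geodesic is $t\mapsto s_f^{-1}(tv)$, which exists for $0\le t<1$ when $\|v\|=1$. □

Thus, although the exponential connection is incomplete, at such a density no $C^2$ connection guarantees a longer lifetime.

### 4.2. A Schwarz lemma

For finite $\alpha\ge1$ and $\beta\ge0$, consider the model

$$\mathscr E_{\alpha,\beta}(f)=\big\{g\in\mathscr M_\mu:E_f[(g/f)^s]<\infty\text{ for all }s\text{ in a neighborhood of }[-\beta,\alpha]\big\}.$$

The chart $s_f$ maps it onto the open convex set

$$D_{\alpha,\beta}=\{u\in L_f:\alpha\delta(u)<1,\ \beta\delta(-u)<1\}.$$

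In particular $\mathscr E_{1,0}(f)=\mathscr E(f)$. Each of these models is homeomorphic to $L_f$, by the mapping of Remark 1.3 with the gauge of $D_{\alpha,\beta}$ in place of $\delta$. Put

$$\kappa(\alpha,\beta)=\frac{\min(\alpha,\beta)}{\max(\alpha,\beta)}.$$

**THEOREM 4.2.** *Suppose that $f$ is not sparse, and let $\lambda\in\mathbb R$. There is a $C^{1,+}$ mapping of $\mathscr E_{\alpha,\beta}(f)$ into itself with derivative $\lambda\cdot\mathrm{id}$ at some fixed point if and only if*

$$-\kappa(\alpha,\beta)\le\lambda\le1.$$

PROOF. For these values of $\lambda$, the mapping $u\mapsto\lambda u$ sends $D=D_{\alpha,\beta}$ into itself.

Conversely, let $H:D\to D$ be of class $C^{1,+}$, with $H(u_0)=u_0$ and $H'(u_0)=\lambda\cdot\mathrm{id}$, where $\lambda\ne0$. Write $a_{1}=1/\alpha$ and $a_{-1}=1/\beta\in\,]0,\infty]$. By Proposition 2.2(a), there is an array with $\operatorname{ess\,sup}_{A_n}|u_0|=o(h_n)$. In particular $\rho_i(u_0)\to0$.

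Fix $\zeta\in\{1,-1\}$ and $0<r<a_\zeta$, and let $x\in[0,r]^I$. The variable $\zeta u_0+Jx$ is at most $(r+o(1))h_n$ on $A_n$, and equals $\zeta u_0$ outside $\bigcup_nA_n$. Therefore

$$\delta(\zeta u_0+Jx)\le\max\{\delta(\zeta u_0),r\}<a_\zeta,\qquad \delta(-\zeta u_0-Jx)\le\delta(-\zeta u_0)<a_{-\zeta}.$$

It follows that

$$G(z)=\frac\zeta\lambda\Big[H\big(u_0+\zeta(z-E_fz)\big)-u_0\Big]$$

is defined on an open set containing $J([0,r]^I)$. Moreover $G(0)=0$ and $G'(0)z=z-E_fz$.

Let $\zeta'=\zeta\operatorname{sgn}\lambda$. Since $H$ takes values in $D$ and $\rho_i(u_0)\to0$, Proposition 2.4(a) gives $\Lambda(\rho_i(G(z)))\le a_{\zeta'}/|\lambda|$. Proposition 3.2 then gives $|\lambda|r\le a_{\zeta'}$. Letting $r$ increase to $a_\zeta$, we conclude that

$$|\lambda|\,a_\zeta\le a_{\zeta'}.$$

If $\lambda>0$, the choice $\zeta=1$ yields $\lambda\le1$. If $\lambda<0$, the two choices of $\zeta$ yield $|\lambda|\le\kappa(\alpha,\beta)$. □

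**COROLLARY 4.3.** *Suppose that $f$ is not sparse.*

(a) *The models $\mathscr E_{\alpha,\beta}(f)$ and $\mathscr E_{\alpha',\beta'}(f)$ are $C^{1,+}$-diffeomorphic if and only if $\kappa(\alpha,\beta)=\kappa(\alpha',\beta')$, and in that case they are affinely isomorphic. In particular, the homeomorphic models $\mathscr E_{1,\beta}(f)$, $0\le\beta\le1$, are pairwise not $C^2$-diffeomorphic.*

(b) *None of the models $\mathscr E_{\alpha,\beta}(f)$ has a $C^2$ multiplication with a two-sided unit. In particular, none is a Lie group.*

PROOF. (a) Conjugation by a diffeomorphism preserves a scalar derivative at a fixed point, so $\kappa$ is an invariant by Theorem 4.2. If the two values of $\kappa$ agree, then $D_{\alpha',\beta'}=cD_{\alpha,\beta}$ for some real $c\ne0$.

(b) The squaring map would fix the unit and have derivative $2\cdot\mathrm{id}$ there. □

On a finite sample space, the operation that sends $(g_1,g_2)$ to the normalization of $g_1g_2/f$ makes the model a group. Part (b) says that, when $f$ is not sparse, no $C^2$ modification of this rule does the same for $\mathscr E(f)$.

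### 4.3. Discrete laws

Infinite dimension alone does not produce these obstructions.

**EXAMPLE 4.4.** Let $P$ be purely atomic with infinitely many atoms, and suppose that $\sum_jp_j^\gamma<\infty$ for every $\gamma>0$. This holds for the Poisson and geometric laws. Then $\mathscr E(f)$ is $C^\infty$-diffeomorphic to $L_f$.

Indeed, with the notation in the proof of Theorem 3.4,

$$E_fe^{u/a}=\sum_jp_j(e/p_j)^{u_j/(ak_j)},$$

so $\delta(u)=\max\{0,\limsup_ju_j/k_j\}$. The isomorphism $u\mapsto((u_j-u_1)/k_j)_{j\ge2}$ of $L_f$ onto $\ell^\infty$ therefore carries $\mathscr S_f$ onto $D=\{y:\limsup_jy_j<1\}$.

Let $\psi_j(t)=1-e^{-t}+t/j$, which is a diffeomorphism of $\mathbb R$. On each bounded interval, uniformly in $j$, every derivative of $\psi_j$ is bounded and $\psi_j'$ is bounded away from $0$. Hence $x\mapsto(\psi_j(x_j))$ is an injective local $C^\infty$-diffeomorphism of $\ell^\infty$ into $D$. It is onto, because $y_j\le1-\varepsilon$, with $0<\varepsilon<1$, implies

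$$\min(y_j,0)\le\psi_j^{-1}(y_j)\le\ln(1/\varepsilon).$$

Two questions are left open. Theorem 3.4 covers every law, but we have not decided whether $\mathscr E(f)$ is diffeomorphic to a Banach space when $\sum p_j^\gamma$ converges for some $\gamma\in\,]0,1[$ and diverges for others, as it does for power laws. Also, our lower bounds hold for $C^{1,+}$ mappings and fail for locally Lipschitz ones, but the proof does not cover mappings that are only $C^1$.
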